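# Robust Collaborative Online Learning in Polynomial Time: Convex Optimization and Parallel Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning by $N$ users who share their observations although any number of them may lie, and we answer two open questions of Christiano [2016]. For online convex optimization in dimension $d$, a polynomial-time algorithm gives every set of honest users regret $\tilde O(\sqrt{(N+d)T})$, which is optimal up to logarithms. For $k$ parallel expert problems, a second polynomial-time algorithm has regret $\tilde O(\sqrt{(N+k\sqrt N)T})$. Exponential time allows $k$ in place of $k\sqrt N$, but under the bipartite planted clique conjecture we prove that our exponents are optimal for polynomial time when there are many experts.

## 1 Introduction

Prediction with expert advice [Cesa-Bianchi and Lugosi, 2006] and online convex optimization [Zinkevich, 2003] are basic models of sequential decision making. In applications such as ranking, routing and spam filtering, the decisions are made for many users. Each user supplies little data, so a platform would like to pool their observations. However, users differ in their tastes, and some accounts exist only to manipulate the system.

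Robust collaborative learning asks for the benefit of pooling without trusting anyone. Every set of honest users should do almost as well as the best decision for that set, whatever the other users report. For $N$ users, $M$ experts and $T$ rounds, Christiano [2016] achieves regret $O(\sqrt{(N+\log M)T})$, whereas learning separately costs $\sqrt{NT\log M}$. The number of users and the complexity of the problem are thus added instead of multiplied.

His algorithm keeps a weight for every expert, and his first two open questions concern decision sets that are too large to list.

(a) *Online convex optimization.* The algorithm can be run on a net of a convex set in $\mathbb R^d$, but this takes exponential time. Letting users learn separately is efficient, but its regret is of order $\sqrt{NdT}$.

(b) *Parallel expert problems.* The same users visit $k$ services, each with $M$ experts, and we want to pay only once for learning whom to trust. Treating the $M^k$ combinations as experts takes exponential time. Treating the services separately gives regret of order $\sqrt{NkT}$.

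Our approach to both questions is to control, for every comparator, the sum of the squared regrets of the users, each divided by that user's number of rounds. This one quantity bounds the regret of all $2^N$ sets. For (a) we control it by keeping a matrix of order $N+d+1$ positive definite. For (b) we control the correlations between pairs of services, separately for each range of user activity.

Our contributions are as follows.

1. We give a deterministic polynomial-time algorithm for collaborative online convex optimization. A set $H$ of honest users who take part in $T_H$ rounds has regret $\tilde O(\sqrt{(N+d)T_H})$.
2. We give a deterministic polynomial-time algorithm for parallel expert problems with regret $\tilde O(\sqrt{(N+k\sqrt N)T_H})$. The number of experts enters only through a logarithm.
3. We prove a matching lower bound for polynomial-time learners when $M\ge k^{1+\Omega(1)}$ and $T\ge Nk$, assuming the bipartite planted clique conjecture. For $k=N$, efficiency therefore costs a factor of about $N^{1/4}$ in regret.

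### 1.1 Related work

The closest work is Christiano [2016], whose model we use. He notes that earlier work on collaborative filtering essentially covers question (b) for $M=2$, with suboptimal regret, and leaves the general case open. Collaboration with dishonest users was studied earlier by Awerbuch and Kleinberg [2005] for multi-armed bandits. Mitra et al. [2022] consider stochastic linear bandits with adversarial agents.

Low regret on many subsequences is also the goal of time-selection and groupwise regret [Blum and Mansour, 2007; Acharya et al., 2024]. Those algorithms enumerate the groups, of which we have $2^N$. Deng et al. [2024] avoid enumeration by assuming an optimization oracle over groups and hypotheses.

In online local learning, a learner repeatedly labels pairs among $n$ items with $L$ labels. Christiano [2014] introduced a log-determinant regularizer for this problem. Awasthi et al. [2015] obtained regret $O(\sqrt{nLT})$ and proved computational lower bounds from planted problems. Our first algorithm also uses a determinant as its potential. Their hard instances have many labels at both ends of a pair, while a user here carries only one bit, her membership in $H$.

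We use several other known techniques.

- Decisions are made by regret matching on a cone [Hart and Mas-Colell, 2000; Gordon, 2006], with a surrogate loss in the manner of Cutkosky and Orabona [2018].
- Playing so that a sum of betting strategies cannot gain is defensive forecasting [Chernov et al., 2010].
- Bounding a quadratic form entry by entry is standard in sparse principal component analysis [Berthet and Rigollet, 2013].
- Users are separated by frequency in clustering of bandits [Li et al., 2019], and by dyadic ranges of frequency in lumpable bandits [Lee et al., 2023; Lu and Zhang, 2026].
- Our lower bound turns a learner into a refutation algorithm, as in Daniely et al. [2013]. It uses Gaussian rotation and cloning [Brennan et al., 2018] and a randomized Hadamard transform [Ailon and Chazelle, 2006].

## 2 Model and Problem Definitions

There are $N$ users and $T$ rounds. In round $t$ a user $u_t\in[N]$ arrives, makes a decision, observes her loss, and posts a report on a public board. An *honest* user follows the algorithm and reports truthfully. The other users may post anything. Arrivals, losses and dishonest reports are chosen by an adaptive adversary.

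Let $T_u$ be the number of rounds of user $u$, and let $T_H=\sum_{u\in H}T_u$. We write $[z]_+=\max\{z,0\}$. The notation $\tilde O$ hides logarithmic factors in the parameters of the problem.

**Online convex optimization.** The decision set $\mathcal W\subset\mathbb R^d$ is compact and convex. It contains the unit ball and lies in the ball of radius $\kappa$, both centered at the origin. User $u_t$ plays $w_t\in\mathcal W$, suffers a convex loss $f_t(w_t)$, and reports a subgradient $g_t$ of $f_t$ at $w_t$. Her regret against $w\in\mathcal W$ is
$$\mathrm{Reg}_u(w)=\sum_{t:u_t=u}\big(f_t(w_t)-f_t(w)\big).$$

**Scale of the losses.** We assume that $\langle g_t,w-w'\rangle\le1$ for all $w,w'\in\mathcal W$. A dishonest report that violates this is replaced by $0$. The assumption covers all linear losses with values in $[0,1]$, such as normalized path lengths. It also covers convex losses whose Lipschitz constant times the diameter of $\mathcal W$ is at most $1$, in any norm. It is invariant under affine changes of coordinates, so John's theorem allows $\kappa\le d$. Only $\log\kappa$ will matter.

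**Parallel expert problems.** There are $k$ services with $M\ge2$ experts each. User $u_t$ arrives at a service $i_t\in[k]$, plays a distribution $p_t$ on $[M]$, and reports the loss vector $\ell_t\in[0,1]^M$. A comparator $\mathbf x=(x_1,\dots,x_k)\in[M]^k$ selects one expert per service, and
$$\mathrm{Reg}_u(\mathbf x)=\sum_{t:u_t=u}\big(\langle p_t,\ell_t\rangle-\ell_t(x_{i_t})\big).$$

In both problems the goal is to bound
$$\mathrm{Reg}(H,\cdot)=\sum_{u\in H}\mathrm{Reg}_u(\cdot)$$
for every set $H$ of honest users and every comparator at once. The algorithm knows neither $H$ nor which users are honest.

## 3 Algorithms

Both algorithms are deterministic functions of the board, so each user can run them herself. In each round they compute a score vector $v$, make a decision, and form a *surrogate* $r_t$. The surrogate is bounded, dominates the regret of the round against every comparator, and satisfies $\langle v,r_t\rangle\le0$.

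For convex optimization, write $\bar w=(1,w)\in\mathbb R^{d+1}$ and let $\mathcal K=\{\alpha\bar w:\alpha\ge0,\ w\in\mathcal W\}$. The first coordinate of $y\in\mathbb R^{d+1}$ is denoted by $y_0$.

> **Algorithm 1: CoDet**
>
> **Input:** $\mu>0$. Initialize $V=\mathrm{diag}\big(\mu I_N,\ (1+\kappa^2)^{-1}I_{d+1}\big)$.
>
> For $t=1,2,\dots$:
> 1. Receive $u_t$, and let $e\in\mathbb R^{N+d+1}$ be the $u_t$-th standard basis vector.
> 2. Let $v$ consist of the last $d+1$ coordinates of $V^{-1}e$.
> 3. Run **Decide**$(v)$ to obtain $r_t$, and put $\hat r=(0_N,r_t)$.
> 4. Set $\theta_t=1$ if $\hat r^\top V^{-1}\hat r>1$, and $\theta_t=0$ otherwise.
> 5. Update $V\leftarrow V+ee^\top-e\hat r^\top-\hat re^\top+\theta_t\hat r\hat r^\top$.

> **Algorithm 2: Decide$(v)$**
>
> 1. Find optimal solutions $y$ and $\psi$ of the dual pair of convex programs
> $$\min\{y_0:\ y\in\mathcal K,\ v+y\in\mathcal K\},\qquad \max\{-\langle\psi,v\rangle:\ 0\le\langle\psi,\bar w\rangle\le1\ \ \forall w\in\mathcal W\}.$$
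> 2. Write $v+y=\alpha\bar w_t$, taking $w_t=0$ if $\alpha=0$. Play $w_t$ and read the report $g_t$.
> 3. Return $r_t=(\langle g_t,w_t\rangle,\,-g_t)+\psi$.

The upper left block of $V$ counts the rounds of each user, and the off-diagonal block stores their surrogates. The lower right block is a budget shared by all users. It grows only when $\theta_t=1$.

For parallel experts, a user's $j$-th round is said to have *level* $\lfloor\log_2j\rfloor$. She therefore has at most $2^s$ rounds of level $s$. Among the rounds so far with level $s$, user $u$ and service $i$, let $n^s_{u,i}$ be their number and let $R^s_{u,i}\in\mathbb R^M$ be the sum of their surrogates.

The algorithm maintains two kinds of *tests*. When a test is active, it has a *target* in $[M]$ and a real *stake*.

- A *single test* is indexed by $(s,u,i,x,\sigma)$ with $\sigma=\pm1$. It is active in rounds with level $s$, user $u$ and service $i$. Its target is $x$ and its stake is $\sigma$.
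- A *pair test* is indexed by a level $s$ and an unordered pair $\{(i,x),(i',x')\}$ with $i\ne i'$. It is active in rounds of level $s$ whose service is $i$ or $i'$. If the service is $i$ and the user is $u$, its target is $x$ and its stake is the current value of $R^s_{u,i'}(x')$. The other case is symmetric.

Let $T\ge2$ and $L=\lceil\log_2T\rceil$. Each test has one *account* for each rate $\eta\in\{1,2^{-1},\dots,2^{-L}\}$. The total number $P$ of accounts satisfies
$$P\le(L+1)^2(2NkM+k^2M^2).$$
An active account $j$ has wealth $\omega_j$, rate $\eta_j$, and the stake $c_j$ and target of its test.

> **Algorithm 3: CoPair**
>
> **Input:** $T$. Initialize all $\omega_j=1$ and all $R^s_{u,i}=0$.
>
> For $t=1,\dots,T$:
> 1. Receive $(u_t,i_t)$, and let $s$ be the level of the round.
> 2. For each $x\in[M]$, let $v(x)=\sum_j\omega_j\tanh(\eta_jc_j)$, summed over active accounts with target $x$.
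> 3. Play $p_t(x)\propto[v(x)]_+$, or uniformly if $v\le0$. Read the report $\ell_t$.
> 4. Let $\rho(x)=\langle p_t,\ell_t\rangle-\ell_t(x)$. Set $r_t(x)=\rho(x)$ if $v(x)\ge0$, and $r_t(x)=[\rho(x)]_+$ otherwise.
> 5. For each active account $j$ with target $x$, update $\omega_j\leftarrow\omega_j\big(1+r_t(x)\tanh(\eta_jc_j)\big)$.
> 6. Update $R^s_{u_t,i_t}\leftarrow R^s_{u_t,i_t}+r_t$.

A round of CoDet takes $O((N+d)^2)$ arithmetic operations and the solution of one primal-dual pair of convex programs in $d+1$ variables. A round of CoPair takes $O(kM^2\log T)$ operations. Details are in Appendix F.

## 4 Results

Our first theorem answers question (a).

**Theorem 1.** *Let $\Lambda=N\log_2\big(1+\frac{T}{\mu N}\big)+(d+1)\log_2(32\kappa^2)$. Against every adversary and for every $w\in\mathcal W$, CoDet satisfies*
$$\sum_{u\text{ honest}}\frac{[\mathrm{Reg}_u(w)]_+^2}{\mu+T_u}\le9\Lambda. \tag{1}$$
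*Consequently, every set $H$ of honest users has*
$$\mathrm{Reg}(H,w)=\begin{cases}O\Big(\sqrt{\big(N\log(2+T/N)+d\log(2\kappa)\big)\,T_H}\Big)&\text{if }\mu=1,\\[4pt] O\Big(\sqrt{\big(N+d\log(2\kappa)\big)\,T}\Big)&\text{if }\mu=T/N.\end{cases}$$

*Proof sketch.* Because $\langle v,r_t\rangle\le0$, the matrix $V$ stays positive definite and its determinant never decreases. The determinant at least doubles whenever $\theta_t=1$, so this happens $O(\Lambda)$ times. Positivity of the Schur complement of $V$ then gives (1). The full proof is in Appendix A.

The next two theorems answer question (b).

**Theorem 2.** *Let $\lambda=\ln P=O(\log(NkMT))$. Against every adversary and for every $\mathbf x\in[M]^k$, CoPair satisfies*
$$\sum_{u\text{ honest},\ T_u\ge1}\frac{[\mathrm{Reg}_u(\mathbf x)]_+^2}{T_u}\le2(L+1)\lambda\big(4N+5k\sqrt N\big). \tag{2}$$
*Consequently, every set $H$ of honest users has*
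$$\mathrm{Reg}(H,\mathbf x)=O\Big(\sqrt{(N+k\sqrt N)\,T_H\,\log T\,\log(NkMT)}\Big).$$

*Proof sketch.* The total wealth never increases, so no account exceeds $P$. Hence each entry of $R^s_{u,i}$, and each correlation $\sum_uR^s_{u,i}(x)R^s_{u,i'}(x')$, obeys the bound it would obey if the surrogates were random signs. We expand the squared regrets at each level. The diagonal terms contribute $N$ and the cross terms contribute $k\sqrt N$. The full proof is in Appendix B.

The lower bound relies on the following assumption.

**Bipartite planted clique conjecture** [Brennan and Bresler, 2020]. *Let $n_1,n_2\to\infty$ be polynomially related, and let $h=o(\sqrt{n_1})$ and $k=o(\sqrt{n_2})$. No randomized polynomial-time test distinguishes, with error tending to zero, a uniformly random $n_1\times n_2$ sign matrix from one in which a uniformly random $h\times k$ submatrix has been set to $+1$.*

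**Theorem 3.** *Assume this conjecture. Fix $a>0$, $b>1$, $c\ge0$ and $\varepsilon\in(0,1/2)$. Let $N$ range over the powers of two, and put*
$$k=\lceil N^a\rceil,\qquad M=2\lceil k^b\rceil,\qquad T=Nk\lceil N^c\rceil.$$
*No randomized polynomial-time learner for parallel expert problems guarantees*
$$\mathbb E\,\mathrm{Reg}(H,\mathbf x)\le N^{-\varepsilon}\sqrt{k\sqrt N\,T}$$
*for all large $N$, all fixed input sequences, and all $H$ and $\mathbf x$. This holds even if the learner is centralized and all reports are truthful.*

*Proof sketch.* Rows of the matrix become users, and blocks of columns become services. A rotation spreads the $h$ planted rows over all users. On a uniformly random matrix the resulting losses are independent fair coins. On a matrix with a biclique, the users split into two sets whose comparators together gain about $\sqrt{hkT}$, so a learner with smaller regret detects the biclique. The full proof is in Appendix C.

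### 4.1 Discussions

First, the usual coin-tossing argument shows that Theorem 1 is optimal up to logarithms. It also shows that Theorem 2 is optimal up to logarithms when $k\le\sqrt N$, with no computational assumption.

**Proposition 4.** *Let $T\ge N+k$. Every learner for parallel expert problems has expected regret $\Omega(\sqrt{(N+k)T})$ for some fixed sequence, set $H$ and comparator. The same holds for convex optimization on $[-1,1]^d$ with $d=k$.*

Second, a parallel expert problem is linear optimization over a product of $k$ simplices, for which $d=k(M-1)$. Theorem 1 thus gives regret $\tilde O(\sqrt{(N+kM)T_H})$, which is nearly optimal for constant $M$. The table lists the quantity $C$ in bounds of the form $\sqrt{CT}$, ignoring logarithms and, in the conditional bound, an arbitrarily small power of $N$.

| | Convex optimization | Parallel experts |
|---|---|---|
| Separate users or services | $Nd$ | $Nk$ |
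| Christiano [2016], exponential time | $N+d$ | $N+k$ |
| This paper, polynomial time | $N+d$ | $N+k\min\{M,\sqrt N\}$ |
| Lower bound, any learner | $N+d$ | $N+k$ |
| Conditional lower bound, polynomial time, range of Theorem 3 | | $N+k\sqrt N$ |

Third, the separation between polynomial and exponential time also follows from the planted clique conjecture for $3$-uniform hypergraphs. This conjecture says that a planted clique of size $o(\sqrt n)$ in a random hypergraph with $n$ vertices and edge density $1/2$ cannot be detected in polynomial time [Brennan and Bresler, 2020]. Appendix D gives the deduction.

Fourth, an honest user loses little by joining CoPair. Her own regret is at most $7\sqrt{\lambda kT_u}$, which matches what she could guarantee alone up to logarithms. This is also proved in Appendix D.

## 5 Conclusions and Future Work

Robust collaboration is possible in polynomial time for online convex optimization, at the optimal rate up to logarithms. For parallel expert problems, the cost of learning whom to trust can be shared efficiently among $\sqrt N$ services. Under a planted clique assumption, it cannot be shared among polynomially more when the services have many experts.

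Our lower bound requires $M\ge k^{1+\Omega(1)}$, and the best polynomial-time rate for intermediate $M$ remains open. Christiano [2016] also has a sharper bound for very small sets $H$, in which $N$ is replaced by the entropy of $H$. We do not obtain that refinement.

## A Proof of Theorem 1

We begin with the properties of the surrogate.

**Lemma 5.** *Decide is well defined. Its output satisfies $\langle v,r_t\rangle\le0$ and $\|r_t\|_2\le2$, and for all $w\in\mathcal W$,*
$$\langle g_t,w_t-w\rangle\le\langle r_t,\bar w\rangle,\qquad|\langle r_t,\bar w\rangle|\le2.$$

**Proof.** The cone $\mathcal K$ is closed and has $(1,0)$ in its interior. So $y=(z,0)$ is strictly feasible for the first program when $z$ is large. The minimum is attained because the sets $\{y\in\mathcal K:y_0\le z\}$ are compact.

Consider the Lagrangian $y_0-\langle\psi,v+y\rangle$, where $\langle\psi,\bar w\rangle\ge0$ on $\mathcal W$. Its infimum over $y\in\mathcal K$ is $-\langle\psi,v\rangle$ if $\langle\psi,\bar w\rangle\le1$ on $\mathcal W$, and $-\infty$ otherwise. The second program is therefore the dual of the first. By Slater's condition its maximum is attained, and $\langle\psi,v\rangle=-y_0$.

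Write $y=y_0\bar q$ with $q\in\mathcal W$, and put $\rho=(\langle g_t,w_t\rangle,-g_t)$. Then $\langle\rho,\bar w\rangle=\langle g_t,w_t-w\rangle\in[-1,1]$, and this vanishes at $w=w_t$. Since $v=\alpha\bar w_t-y_0\bar q$,
$$\langle v,r_t\rangle=-y_0\langle\rho,\bar q\rangle-y_0\le0.$$
The two displayed claims of the lemma follow from $0\le\langle\psi,\bar w\rangle\le1$. Finally, write $r_t=(r_0,r')$. Maximizing $|\langle r_t,\bar w\rangle|$ over the unit ball gives $|r_0|+\|r'\|_2\le2$. ∎

Let $V_t$ be the matrix after round $t$.

**Lemma 6.** *For every $t\ge1$, $V_t$ is positive definite and $\det V_t\ge2^{\theta_t}\det V_{t-1}$.*

**Proof.** By induction, $V=V_{t-1}$ is positive definite. Put
$$a=e^\top V^{-1}e>0,\qquad b=e^\top V^{-1}\hat r=\langle v,r_t\rangle\le0,\qquad c=\hat r^\top V^{-1}\hat r.$$
The matrix determinant lemma gives
$$\frac{\det V_t}{\det V}=\det\left(I_2+\begin{pmatrix}1&-1\\-1&\theta_t\end{pmatrix}\begin{pmatrix}a&b\\b&c\end{pmatrix}\right)=1+a-2b+\theta_tc+(\theta_t-1)(ac-b^2).$$

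If $\theta_t=1$, then $c>1$ and the ratio is $1+a-2b+c\ge2$. Also $V_t=V+(e-\hat r)(e-\hat r)^\top$ is positive definite.

If $\theta_t=0$, then $c\le1$ and the ratio is $(1-b)^2+a(1-c)\ge1$. The quadratic form of
$$V_t=V+(e-\hat r)(e-\hat r)^\top-\hat r\hat r^\top$$
is positive definite on the orthogonal complement of $\hat r$. So $V_t$ has at most one nonpositive eigenvalue. Its determinant is positive, so it has none. ∎

**Proof of Theorem 1.** Summing the updates gives
$$V_T=\begin{pmatrix}A&-R\\-R^\top&B\end{pmatrix},\qquad A=\mathrm{diag}(\mu+T_u)_{u\in[N]},\qquad B=\frac{I_{d+1}}{1+\kappa^2}+\sum_t\theta_tr_tr_t^\top,$$
where row $u$ of $R$ is $R_u=\sum_{t:u_t=u}r_t$. By Lemma 6, the Schur complement $B-R^\top A^{-1}R$ is positive definite. Let $J=\sum_t\theta_t$. By Lemma 5 and $\|\bar w\|_2^2\le1+\kappa^2$,
$$\sum_{u=1}^N\frac{\langle R_u,\bar w\rangle^2}{\mu+T_u}\le\bar w^\top B\bar w\le1+4J. \tag{3}$$

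Next we bound $J$. We have $\det V_T=\det A\cdot\det(B-R^\top A^{-1}R)\le\det A\cdot\det B$. Apply Lemma 6 and the arithmetic-geometric mean inequality, using $(1+\kappa^2)\|r_t\|_2^2\le8\kappa^2$:
$$2^J\le\frac{\det V_T}{\det V_0}\le\Big(1+\frac T{\mu N}\Big)^N\Big(1+\frac{8\kappa^2J}{d+1}\Big)^{d+1}.$$
For $z\ge0$ we have $1+8\kappa^2z\le32\kappa^2(1+z/4)$ and $\log_2(1+z/4)\le z/2$. Taking logarithms with $z=J/(d+1)$ gives $J\le\Lambda+J/2$. Hence $1+4J\le1+8\Lambda\le9\Lambda$.

For an honest user, convexity and Lemma 5 give $\mathrm{Reg}_u(w)\le\langle R_u,\bar w\rangle$. So (3) implies (1). By the Cauchy–Schwarz inequality,
$$\mathrm{Reg}(H,w)\le3\sqrt{\Lambda\,(\mu|H|+T_H)}.$$
For $\mu=1$, remove from $H$ the users who never arrive, so that $|H|\le T_H$. For $\mu=T/N$, use $\mu|H|+T_H\le2T$. ∎

## B Proof of Theorem 2

Fix a test and a time. Over the rounds so far in which the test was active, let $X$ be the sum of its stake times the surrogate at its target. Let $U$ be the sum of its squared stakes.

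**Lemma 7.** *If $1\le q\le T$ and $U\le2\lambda q^2$, then $X\le\frac52\lambda q$.*

**Proof.** In each round $|r_t(x)|\le1$, so every wealth stays positive. The choice of $p_t$ gives $\sum_x[v(x)]_+\rho(x)=0$. Moreover $r_t(x)\ge0$ wherever $v(x)<0$. Thus $\langle v,r_t\rangle\le0$. This inner product is exactly the change in total wealth in the round, so each account always has wealth at most $P$.

By Lemma 10, the account of this test with rate $\eta$ has wealth at least $\exp(\eta X-\eta^2U/2)$. Therefore
$$X\le\frac\lambda\eta+\frac{\eta U}2\le\lambda q\Big(\frac1{\eta q}+\eta q\Big).$$
Take $\eta=2^{-\lceil\log_2q\rceil}$, which is one of the rates. Then $\eta q\in(1/2,1]$, and the last factor is at most $5/2$. ∎

**Lemma 8.** *At all times, for every level $s$, user $u$, services $i\ne i'$ and experts $x,x'$,*
$$R^s_{u,i}(x)^2\le4\lambda n^s_{u,i}, \tag{4}$$
$$\sum_uR^s_{u,i}(x)R^s_{u,i'}(x')\le5\lambda\sqrt{m^s_{ii'}},\qquad\text{where }m^s_{ii'}=\sum_un^s_{u,i}n^s_{u,i'}. \tag{5}$$

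**Proof.** Write $n=n^s_{u,i}$. If $n\le2\lambda$, then $R^s_{u,i}(x)^2\le n^2\le2\lambda n$. Otherwise apply Lemma 7 to the two single tests, which have $X=\pm R^s_{u,i}(x)$ and $U=n$. With $q=\sqrt{n/(2\lambda)}$ it gives $R^s_{u,i}(x)^2\le\frac{25}8\lambda n$. This proves (4).

A round changes at most one factor in one term of the sum in (5). The resulting change of the sum equals the stake of the pair test times the surrogate at its target. So the sum equals $X$ for that test.

User $u$ activates the test $n^s_{u,i}$ times at service $i$. By (4), and because the counts only increase, each of these squared stakes is at most $4\lambda n^s_{u,i'}$. The same holds with $i$ and $i'$ exchanged. Hence $U\le8\lambda m^s_{ii'}$.

If $m^s_{ii'}=0$, every term in (5) is zero. Otherwise $1\le m^s_{ii'}\le T^2/4$, and Lemma 7 applies with $q=2\sqrt{m^s_{ii'}}$. ∎

**Proof of Theorem 2.** Fix $\mathbf x$, and let $Y^s_u=\sum_iR^s_{u,i}(x_i)$ after round $T$. Every user has $\sum_in^s_{u,i}\le2^s$. By the Cauchy–Schwarz inequality,
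$$\sum_{i\ne i'}\sqrt{m^s_{ii'}}\le k\Big(\sum_{i\ne i'}m^s_{ii'}\Big)^{1/2}\le k\Big(\sum_u\Big(\sum_in^s_{u,i}\Big)^2\Big)^{1/2}\le k\sqrt N\,2^s.$$
Expanding the squares and using Lemma 8,
$$\sum_u(Y^s_u)^2\le4\lambda\sum_{u,i}n^s_{u,i}+5\lambda\sum_{i\ne i'}\sqrt{m^s_{ii'}}\le\lambda2^s\big(4N+5k\sqrt N\big). \tag{6}$$

Since $r_t\ge\rho$ in every round, an honest user has $\mathrm{Reg}_u(\mathbf x)\le\sum_sY^s_u$. Only levels with $2^s\le T_u$ contribute, and over these levels $\sum_s2^s\le2T_u$. So
$$[\mathrm{Reg}_u(\mathbf x)]_+^2\le2T_u\sum_s2^{-s}(Y^s_u)^2.$$
Divide by $T_u$, sum over the honest users, and apply (6) to each of the at most $L+1$ levels. This gives (2). One more application of the Cauchy–Schwarz inequality gives the bound for $H$. ∎

## C Proof of Theorem 3

The reduction itself needs no hardness assumption.

**Lemma 9.** *Let $N$ be a power of two, and let $h\le N$, $k\ge2$, $m$ and $\tau$ be positive integers. Put*
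$$T=Nk\tau,\qquad\Gamma=\frac{\sqrt{hkT}}{16\ln(Tm)},\qquad\zeta=\frac1k+\frac T{\Gamma^2}.$$
*Suppose that a learner for $N$ users, $k$ services and $2m$ experts has $\mathbb E\,\mathrm{Reg}(H,\mathbf x)\le\Gamma/8$ for all fixed sequences of length $T$ and all $H,\mathbf x$. Then there is a test on $N\times km$ sign matrices, using $T$ runs of the learner and polynomial additional time, that*

1. *accepts a uniformly random matrix with probability $O(\zeta)$;*
2. *accepts every matrix containing an all-ones $h\times k$ submatrix with probability $1-O(\zeta)$.*

**Proof.** Let $\beta=2\sqrt{\ln(Tm)}$. Let $F$ be the orthogonal Hadamard matrix of order $N$, whose entries are $\pm N^{-1/2}$. The test proceeds as follows, with all random draws independent.

1. Permute the columns uniformly at random and call the result $\sigma$. Divide its columns into $k$ consecutive blocks of size $m$.
2. Draw standard normals $g_{uc}$ and a diagonal matrix $D$ of uniform signs. Put $E_{uc}=\sigma_{uc}|g_{uc}|$ and $Y=FDE$.
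3. Draw standard normals $\xi_{ucj}$ for $j\in[\tau]$, and put
$$Z_{ucj}=\frac{Y_{uc}}{\sqrt\tau}+\xi_{ucj}-\frac1\tau\sum_{j'=1}^\tau\xi_{ucj'}.$$
4. Draw signs $y_{ucj}$ whose means are the numbers $Z_{ucj}/\beta$ clipped to $[-1,1]$.
5. Create one round for each $(u,i,j)\in[N]\times[k]\times[\tau]$, in a fixed order. Its user is $u$ and its service is $i$. For each column $c$ in block $i$ there are two *opposite* experts $(c,+)$ and $(c,-)$, with rewards $\pm y_{ucj}$. The loss is $(1-\text{reward})/2$.
6. Run the learner $T$ times independently on this sequence. Let $\bar G$ be its total reward averaged over the runs, and accept if $\bar G\ge\Gamma/4$.

*A uniformly random matrix.* The entries of $E$ are independent standard normals. So are those of $Y$, because $FD$ is orthogonal. The vector $(Z_{ucj})_j$ is centered Gaussian with covariance $\tau^{-1}\mathbf 1\mathbf 1^\top+(I-\tau^{-1}\mathbf 1\mathbf 1^\top)=I$. Hence the $y_{ucj}$ are independent uniform signs.

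In each run the cumulative reward is therefore a martingale with increments in $[-1,1]$, and its second moment is at most $T$. By convexity $\mathbb E\bar G^2\le T$. The test accepts with probability at most $16T/\Gamma^2$.

*A matrix with a biclique.* Let $\sigma$ equal $+1$ on $S\times C$, where $|S|=h$ and $|C|=k$. After step 1, $C$ is a uniformly random set of $k$ columns. Form $C'$ by taking the first column of $C$ in each block that meets $C$. Put $\phi=FD\mathbf 1_S$. The following four statements hold together with probability $1-O(1/k)$.

(i) $|C'|\ge k/2$. A given block is missed with probability at most $(1-1/k)^k\le1/e$. Conditioning on missing one block makes another less likely to be missed. So the number of missed blocks has variance at most $k$, and Chebyshev's inequality applies.

(ii) $\sum_{(u,c)\in S\times C'}|g_{uc}|\ge hk/4$. Given (i), this is a sum of at least $hk/2$ independent variables with mean $\sqrt{2/\pi}>3/4$ and variance at most $1$. Chebyshev's inequality applies again.

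(iii) $\|\phi\|_\infty\le\beta\sqrt{h/N}$. Each coordinate is a sum of $h$ independent terms $\pm N^{-1/2}$. By Hoeffding's inequality, the failure probability is at most $2Ne^{-\beta^2/2}\le2/(Tm)$.

(iv) No clipping occurs. For a fixed column $c$, the random signs in $D$ make column $c$ of $DE$ a standard normal vector, whatever $\sigma$ is. So each of the $Tm$ variables $Z_{ucj}$ is standard normal. The failure probability is at most $2Tm\,e^{-\beta^2/2}=2/(Tm)$.

Assume (i)–(iv). By orthogonality,
$$\langle\phi,Y\mathbf 1_{C'}\rangle=\mathbf 1_S^\top E\,\mathbf 1_{C'}\ge hk/4.$$
Hölder's inequality and (iii) then give
$$\|Y\mathbf 1_{C'}\|_1\ge\frac{k\sqrt{hN}}{4\beta}.$$
Let $z_u\in\{\pm1\}$ be the sign of $(Y\mathbf 1_{C'})_u$, and define
$$G^*=\sum_uz_u\sum_{c\in C'}\sum_{j=1}^\tau y_{ucj}.$$
Condition on steps 1–3. Since $\sum_jZ_{ucj}=\sqrt\tau\,Y_{uc}$, the mean of $G^*$ is
$$\frac{\sqrt\tau}\beta\|Y\mathbf 1_{C'}\|_1\ge\frac{k\sqrt{hN\tau}}{4\beta^2}=\Gamma,$$
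and its variance is at most $T$. Thus $G^*\ge7\Gamma/8$ except with probability $64T/\Gamma^2$.

Now fix the generated sequence, and let $H_\pm=\{u:z_u=\pm1\}$. Define a comparator $\mathbf x^+$ as follows. In a block containing $c\in C'$, it selects $(c,+)$. In any other block, it selects an expert whose total reward, with the rounds of user $u$ weighted by $z_u$, is nonnegative. Such an expert exists because experts come in opposite pairs. Let $\mathbf x^-$ select the opposite expert in every block.

The reward of $\mathbf x^+$ on $H_+$ plus that of $\mathbf x^-$ on $H_-$ is at least $G^*$. Regret measured in rewards is twice the regret measured in losses. Applying the learner's guarantee to both sets, its expected total reward on this sequence is at least
$$\frac{7\Gamma}8-2\cdot2\cdot\frac\Gamma8=\frac{3\Gamma}8.$$
The reward of a run lies in $[-T,T]$, so the average of $T$ independent runs has variance at most $T$. The test therefore accepts except with a further probability of $64T/\Gamma^2$. ∎

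**Proof of Theorem 3.** Suppose such a learner exists. Take $h=\lfloor N^{1/2-\varepsilon}\rfloor$, $m=\lceil k^b\rceil$ and $\tau=\lceil N^c\rceil$. Then $\zeta\to0$ and
$$\frac\Gamma8=\Omega\Big(\frac{N^{-\varepsilon/2}}{\log N}\sqrt{k\sqrt N\,T}\Big),$$
which exceeds the assumed regret for large $N$. Lemma 9 gives a polynomial-time test, with error tending to zero, for an $h\times k$ biclique in an $N\times km$ matrix. The two dimensions are polynomially related, $h=o(\sqrt N)$, and $k=o(\sqrt{km})$ because $b>1$. This contradicts the conjecture. ∎

## D Proofs for the Discussions

**Proof of Proposition 4.** Use two experts, duplicated if $M>2$. In each round a fair coin gives one of them loss $1$ and the other loss $0$. Over $n$ such rounds, the better expert leads any learner by $\Omega(\sqrt n)$ in expectation. We use two schedules, each padded to length $T$ with zero losses.

In the first, one user visits each service $\lfloor T/k\rfloor$ times. The expected regret against the best comparator is $\Omega(\sqrt{kT})$.

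In the second, every user visits the same service $\lfloor T/N\rfloor$ times. Split the users into two sets according to which expert is better for them. The expected regrets of these two sets add up to $\Omega(\sqrt{NT})$.

Choose the schedule with the larger bound. By averaging, some outcome of the coins, together with some set and comparator, attains that bound up to a constant. For the cube, identify $(1+w_i)/2$ with the probability of the first expert in service $i$. ∎

**Hypergraph planted clique.** Let $h=\lfloor N^{1/2-\varepsilon}\rfloor$ with $0<\varepsilon<1/6$, and take a $3$-uniform hypergraph on $3N$ vertices divided into three equal parts. Record as a sign matrix the triples that meet all three parts. Rows are vertices of the first part, and columns are pairs from the other two.

For a random hypergraph this $N\times N^2$ matrix is uniform. A planted clique on $6h$ random vertices has at least $h$ vertices in each part with probability $1-o(1)$, and then the matrix contains an all-ones $h\times h^2$ submatrix.

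Put $k=h^2$, $m=\lceil N^2/k\rceil$ and $\tau=1$, and pad the matrix with random columns. By Lemma 9, the hypergraph conjecture excludes polynomial-time regret $\Gamma/8=\Theta(N^{3/4-3\varepsilon/2}\sqrt T/\log N)$. Since $k\le N$, exponential time achieves $\tilde O(\sqrt{NT})$, which is polynomially smaller. ∎

**Individual regret of CoPair.** By (4) and the Cauchy–Schwarz inequality, an honest user has
$$\mathrm{Reg}_u(\mathbf x)\le\sum_{s:2^s\le T_u}\sum_i2\sqrt{\lambda n^s_{u,i}}\le2\sqrt{\lambda k}\sum_{s:2^s\le T_u}2^{s/2}\le7\sqrt{\lambda kT_u}.\qquad∎$$

## E Technical Lemma

**Lemma 10.** *For $z\in\mathbb R$ and $r\in[-1,1]$, we have $1+r\tanh z\ge\exp(rz-z^2/2)$.*

**Proof.** Convexity in $r$ gives $e^{rz}\le\cosh z+r\sinh z=(1+r\tanh z)\cosh z$. Now use $\cosh z\le e^{z^2/2}$. ∎

## F Complexity of Implementation

The running times in Section 3 count real operations and treat the convex programs as solved exactly, as is usual for the projection step in online convex optimization. We also indicate why polynomially many bits suffice.

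**CoDet.** The update of $V$ has rank at most two, so $V^{-1}$ is maintained in $O((N+d)^2)$ operations. If $\mathcal W$ is a polytope given by inequalities, Decide is a linear program and its dual. For a general $\mathcal W$ with a separation oracle, the ellipsoid method solves it in time polynomial in the number of bits of accuracy.

For $T\ge2$, a feasible pair $(y,\psi)$ with duality gap at most $1/(2T)$ is enough. It gives $\langle v,r_t\rangle\le1/(2T)$, which weakens each determinant ratio in Lemma 6 by a factor of at most $1-1/T$. The bound on $J$ then grows by a constant. Since $\det V_t\ge\det V_0/4$ and $\|V_t\|=O(\mu+T)$, the quantity $\log\|V_t^{-1}\|$ is polynomially bounded for both choices of $\mu$. So is the number of bits needed to reach this gap.

**CoPair.** A round activates $2M$ single tests and $(k-1)M^2$ pair tests, each with $L+1$ accounts. It takes $O(kM^2\log T)$ operations, and the memory is $O(P)$. A relative error of $O(1/T)$ in each wealth update and an additive error of $O(1/T)$ in $\langle v,r_t\rangle$ change $\lambda$ in Lemma 7 by only a constant.

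**The reduction.** Gaussian variables enter the test of Lemma 9 only through the biases of the $Tm$ signs $y_{ucj}$. Computing these biases to polynomially many bits changes the distribution of the generated sequence negligibly in total variation. The learner sees only losses in $\{0,1\}$.
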